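# On the Complexity of Finding a Feature with High SHAP-Score: Sufficient Reasons as Optimal Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP-scores are used to point at the features that matter most for a classification. Arenas, Barceló, Bertossi and Monet proved that, already for monotone DNF formulas, these scores can be neither approximated nor compared efficiently. We ask whether an important feature can be found nonetheless. We prove that for every monotone classifier, under the uniform distribution, every sufficient reason of size $k$ contains a feature whose absolute score is within a factor $2^k-1$ of the largest one. Any satisfied term of a monotone DNF formula is thus a shortlist of candidates, obtained without computing a single score.

We then prove that this trivial procedure is optimal in both of its parameters, unless NP = RP. With $k-1$ candidates out of $n$ features, one cannot guarantee even a factor $2^{n^{1-\delta}}$. With $n^{1-\delta}$ candidates, one cannot guarantee the factor $2^k-1-\varepsilon$. Rejections are easier to explain than acceptances: for them, a single almost optimal feature can be found in randomized polynomial time. Finally, monotonicity is essential, as for general 3-DNF formulas even $n^{1-\delta}$ candidates incur an exponential loss.

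**Keywords:** Explainable AI, SHAP score, sufficient reasons, monotone classifiers, hardness of approximation

## 1. Introduction

**Context.** Two kinds of local explanations dominate the study of Boolean classifiers. The *SHAP-score* (Lundberg and Lee, 2017) assigns a number to each feature of the entity being classified, and the features with the largest absolute scores are reported. A *sufficient reason* (Darwiche and Hirth, 2020) is a minimal set of feature values that forces the outcome.

Their costs can be very different. If a monotone DNF formula accepts an entity, a sufficient reason can be read off a satisfied term. In contrast, Arenas et al. (2023) proved two obstacles for SHAP-scores, assuming NP ≠ RP. They cannot be approximated multiplicatively for monotone formulas with two variables per term, and they cannot be compared for monotone formulas with three variables per term.

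**Problems studied in the paper.** Both obstacles concern features that are named in the input, and the reductions plant special features for this purpose. An explainer, however, is free to choose the features it reports. This leads to our question: *can one find a feature whose SHAP-score is close to the largest, or at least a short list that contains one?*

We call a set of features an *$\alpha$-shortlist* if it contains a feature whose absolute score is within a factor $\alpha$ of the maximum. If the maximum is at least inverse polynomial, sampling solves the problem. The difficulty, as in the results above, comes from instances in which all scores are very small and only their ratios are informative.

**Model studied in the paper.** We consider classifiers with $n$ binary features and a binary outcome. Our two main positive results hold under product distributions. Our negative results hold for DNF formulas of constant width, the uniform distribution and the all-ones entity, assuming NP ≠ RP.

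**Our results.** For the uniform distribution, and for all fixed $k\ge2$ and $\varepsilon,\delta\in(0,1)$, we obtain the following.

1. *Sufficient reasons are shortlists.* For a monotone classifier, every sufficient reason of size $k$ is a $(2^k-1)$-shortlist (Theorem 6).

2. *Tractability for rejected entities.* If a monotone DNF formula rejects the entity, all scores can be estimated with error $\varepsilon$ times the largest one (Theorem 8). Hence, for monotone formulas of width $k$, a $(2^k-1)$-shortlist of size $k$ can be found for every entity.

3. *The size is optimal.* For monotone formulas of width $k$, a $2^{n^{1-\delta}}$-shortlist of size $\ell<k$ cannot be found with probability $\ell/k+n^{-c}$, for some $c>0$ (Theorem 10). Probability $\ell/k$ is achieved by picking variables of a satisfied term at random.

4. *The factor is optimal.* Even when a sufficient reason of size $k$ is at hand, a $(2^k-1-\varepsilon)$-shortlist of size $n^{1-\delta}$ cannot be found (Theorem 16).

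5. *Monotonicity is needed.* For arbitrary classifiers, sufficient reasons of size two are $O(n)$-shortlists. With sufficient reasons of size three, a $2^{n/20}$-shortlist of size $n^{1-\delta}$ cannot be found (Theorem 18).

For instance, when a monotone 2-DNF formula accepts an entity, we can name in linear time two features, one of which has at least a third of the largest score. Yet no efficient algorithm can name one feature with even a $2^{-n^{0.99}}$ fraction of that score with probability $0.51$.

**Related work.** The closest work is that of Arenas et al. (2023); see also Van den Broeck et al. (2022) for exact computation. For Banzhaf values of database facts, Abramovich et al. (2024) prove conditional hardness of comparing two given facts, and give top-$k$ algorithms that are exponential in the worst case. Sampling methods for top features, such as that of Kariyappa et al. (2024), have additive guarantees. We are not aware of earlier multiplicative guarantees or lower bounds for the search problem.

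Huang and Marques-Silva (2023) showed that features outside all sufficient reasons can outrank those inside. Arenas, Rodriguez-Reveco and Schild (2026) give absolute bounds on the scores of such features for decision trees and their ensembles. Theorem 6 bounds this disagreement by a ratio, for all monotone classifiers.

Theorem 10 rests on the hardness of guessing a vertex of a minimum vertex cover. Codes were used to hide NP witnesses by Kumar and Sivakumar (1999); see also Feige et al. (2000) and Sheldon and Young (2013). In those works an algorithm must get many bits right. Here it chooses the single bit on which it is tested, so even the auxiliary vertices of the reduction must be unpredictable. For a constant advantage, one could instead start from the optimal inapproximability of vertex cover (Khot and Regev, 2008; Karthik and Minzer, 2026; OpenAI, 2026). That route cannot give an inverse polynomial advantage, because of the algorithms of Halperin (2002). Our proofs do not use PCPs.

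**Paper structure.** Section 2 fixes notation and tools. Sections 3 and 4 contain the positive results. Sections 5 and 6 prove optimality of the size and of the factor. Section 7 treats non-monotone classifiers, and Section 8 lists open questions.

## 2. Preliminaries

### 2.1 Entities, classifiers and sufficient reasons

Let $X$ be a set of $n$ features. An *entity* is a map $\mathbf e:X\to\{0,1\}$, and $\mathbf 1$ is the all-ones entity. A *classifier* $M$ maps entities to $\{0,1\}$; we assume that it is not constant. A *product distribution* sets each feature $x$ to 1 independently, with a rational probability $p(x)\in(0,1)$. It is *$\beta$-balanced* if all $p(x)$ lie in $[\beta,1-\beta]$, so the uniform distribution is the case $\beta=1/2$.

We call $M$ *monotone* if, in each feature, it is nondecreasing or nonincreasing. A set $T\subseteq X$ is *sufficient* for $\mathbf e$ if all entities that agree with $\mathbf e$ on $T$ are mapped to $M(\mathbf e)$. A *sufficient reason* is an inclusion-minimal sufficient set.

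POS-DNF is the class of DNF formulas without negations, and $k$-POS-DNF is its restriction to terms with at most $k$ variables. We identify such a term with its set of variables. We write $[P]$ for the truth value of a statement $P$.

### 2.2 The SHAP-score and shortlists

For $S\subseteq X$, let $\phi(S)$ be the expected value of $M$ conditioned on agreeing with $\mathbf e$ on $S$.

**Definition 1 (Lundberg and Lee, 2017).** The SHAP-score of a feature $x$ is
$$\mathsf{SHAP}(M,\mathbf e,x)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big(\phi(S\cup\{x\})-\phi(S)\big).$$

We write $\mathsf{SHAP}(x)$ when $M$ and $\mathbf e$ are clear, and set $\mathsf{top}=\max_x|\mathsf{SHAP}(x)|$. The well-known *efficiency* property says that the scores add up to $M(\mathbf e)-\mathbb E[M]$. In particular, $\mathsf{top}>0$.

**Definition 2.** A feature $x$ is *$\alpha$-top* if $\alpha\,|\mathsf{SHAP}(x)|\ge\mathsf{top}$. An *$\alpha$-shortlist* is a set of features that contains an $\alpha$-top feature.

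We will use the integral formula of Owen (1972), in the following form. Let $\mathbf e^Z$ be the result of flipping in $\mathbf e$ the features of $Z\subseteq X$, and let
$$\mathcal F=\{Z\subseteq X: M(\mathbf e^Z)\ne M(\mathbf e)\}.$$
Let $d_x$ be the probability that a random entity differs from $\mathbf e$ on $x$. For $u\in[0,1]$, let $\Pr_u$ refer to a random set $Z$ that contains each $x$ independently with probability $ud_x$. Define
$$G(u)=\Pr\nolimits_u[Z\in\mathcal F],\qquad \Gamma=\int_0^1G(u)\,\frac{du}{u},$$
$$B_x(u)=\Pr\nolimits_u[Z\in\mathcal F,\ Z\setminus\{x\}\notin\mathcal F],\qquad B'_x(u)=\Pr\nolimits_u[Z\in\mathcal F,\ Z\cup\{x\}\notin\mathcal F].$$
The integral $\Gamma$ is finite, as $G$ is a polynomial with $G(0)=0$. Let $\sigma=1$ if $M(\mathbf e)=1$, and $\sigma=-1$ otherwise.

**Lemma 3.** *Let $\Delta_x(u)=d_x\big(\Pr_u[Z\cup\{x\}\in\mathcal F]-\Pr_u[Z\setminus\{x\}\in\mathcal F]\big)$. Then $G'(u)=\sum_x\Delta_x(u)$, and*
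$$\sigma\,\mathsf{SHAP}(x)=\int_0^1\Delta_x(u)\,du,\qquad u\,\Delta_x(u)=B_x(u)-\frac{ud_x}{1-ud_x}B'_x(u).\tag{1}$$

The proof is in Appendix A. Under the uniform distribution we use the parameter $z=u/2$, which is the probability that a feature lies in $Z$, and we write $G(z)$ and $B_x(z)$ accordingly. Note that $du/u=dz/z$. Expanding $\Delta_x$ over the members of $\mathcal F$ gives
$$\sigma\,\mathsf{SHAP}(x)=\sum_{Z\in\mathcal F}\int_0^{1/2}z^{|Z|-1}(1-z)^{n-|Z|-1}\big([x\in Z]-z\big)\,dz.\tag{2}$$
If moreover $M$ is in POS-DNF and $\mathbf e=\mathbf 1$, then $Z$ is the set of variables with value 0, and $B'_x=0$. In this case
$$\mathsf{SHAP}(x)=\int_0^{1/2}B_x(z)\,\frac{dz}{z},\qquad z\,G'(z)=\sum_xB_x(z).\tag{3}$$

**Fact 4.** *Let $a>0$, and draw $z\in(0,1/2]$ with density proportional to $z^{a-1}f(z)$. Then $\mathbb E[1-2z]\le 1/(a+1)$ if $f$ is nondecreasing, and $\mathbb E[1-2z]\ge1/(a+1)$ if $f$ is nonincreasing.*

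Indeed, equality holds for constant $f$, and the rest is Chebyshev's integral inequality.

### 2.3 Tools from complexity theory

We use two classical theorems.

- *Valiant and Vazirani (1986).* If a randomized polynomial-time algorithm finds, with probability bounded below by a positive constant, the satisfying assignment of every formula that has exactly one, then NP = RP.
- *Goldreich and Levin (1989).* Given $\theta>0$ and oracle access to $f:\{0,1\}^r\to\{0,1\}$, one can compute in time $\mathrm{poly}(r,1/\theta)$ a list that, with probability at least $1/2$, contains every $a\neq0$ with $|\hat f(a)|\ge\theta$. Here $\hat f(a)=\mathbb E_y[f(y)(-1)^{a\cdot y}]$.

We also use a standard pruning argument (see, e.g., Ogihara, 1995), which is proved in Appendix A.

**Lemma 5.** *Let $q$ be a polynomial. Suppose that, for all large $s$, a randomized polynomial-time algorithm selects at most $q(s)/(2s)$ out of $q(s)$ given formulas of size at most $s$. Suppose also that, whenever some given formula is satisfiable, some selected formula is satisfiable with probability at least $1/2$. Then NP = RP.*

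## 3. Sufficient Reasons as Shortlists

Our basic positive result makes no assumption on how the classifier is represented.

**Theorem 6.** *Let $M$ be monotone and let $T$ be a sufficient reason of size $k$ for $\mathbf e$. Under every $\beta$-balanced product distribution, $T$ is a $(\beta^{-k}-1)$-shortlist. In particular, it is a $(2^k-1)$-shortlist under the uniform distribution.*

Since a satisfied term contains a sufficient reason, we obtain a linear-time algorithm.

**Corollary 7.** *Suppose that $\mathbf e$ satisfies a term with $k$ variables of a POS-DNF formula. Under the uniform distribution, this term is a $(2^k-1)$-shortlist, and $\ell$ of its variables chosen at random form one with probability at least $\ell/k$.*

The constant is sharp. For $(x_1\wedge\dots\wedge x_k)\vee y_1\vee\dots\vee y_m$ and the entity $\mathbf 1$, Equation (3) gives
$$\mathsf{SHAP}(x_i)=\int_0^{1/2}z^m(1-z)^{k-1}dz,\qquad \mathsf{SHAP}(y_j)=\int_0^{1/2}z^{m-1}\big(1-(1-z)^k\big)dz,$$
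and the ratio of the second to the first tends to $2^k-1$ as $m$ grows.

The proof of Theorem 6 compares all scores with $\Gamma$, a quantity that we never need to compute.

**No score is much larger than $\Gamma$.** Let $\mu=(1-\beta)/\beta\ge1$. Both $B_x$ and $B'_x$ lie between 0 and $G$, and $ud_x/(1-ud_x)\le\mu$. Hence (1) gives, for every classifier,
$$\mathsf{top}\le\mu\,\Gamma.\tag{4}$$

**Some score in $T$ is not much smaller than $\Gamma$.** Write $T=\{x_1,\dots,x_k\}$. By minimality, for each $i$ there is $Z\in\mathcal F$ with $Z\cap T=\{x_i\}$, and then $Z\setminus\{x_i\}\notin\mathcal F$. As $M$ is monotone in $x_i$, adding $x_i$ to a set can therefore never take it out of $\mathcal F$. Thus $B'_{x_i}=0$ and $|\mathsf{SHAP}(x_i)|=\int_0^1B_{x_i}(u)\,du/u$.

Let $Z_i=Z\setminus\{x_1,\dots,x_i\}$, and let $E_i$ be the event that $Z_{i-1}\in\mathcal F$ and $Z_i\notin\mathcal F$. Since $T$ is sufficient, $Z_k\notin\mathcal F$. So $Z\in\mathcal F$ implies that some $E_i$ occurs.

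The event $E_i$ is independent of the event that $Z$ avoids $x_1,\dots,x_{i-1}$, which has probability at least $\beta^{i-1}$. When both occur, $Z\in\mathcal F$ and $Z\setminus\{x_i\}\notin\mathcal F$. Hence $\beta^{i-1}\Pr_u[E_i]\le B_{x_i}(u)$, and
$$G(u)\le\sum_{i=1}^k\beta^{1-i}B_{x_i}(u).\tag{5}$$

**Putting it all together.** Integrating (5) against $du/u$ and using (4),
$$\mathsf{top}\le\mu\sum_{i=1}^k\beta^{1-i}|\mathsf{SHAP}(x_i)|\le(\beta^{-k}-1)\max_{x\in T}|\mathsf{SHAP}(x)|.$$
This proves Theorem 6. ∎

## 4. Extension to Rejected Entities and Long Terms

If a POS-DNF formula rejects an entity, every sufficient reason meets every term and may be very large. Nevertheless, this case admits a much stronger guarantee.

**Theorem 8.** *Given a POS-DNF formula $\varphi$, a product distribution, an entity with $\varphi(\mathbf e)=0$, and $\varepsilon>0$, one can estimate all SHAP-scores within $\varepsilon\cdot\mathsf{top}$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.*

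For $\varepsilon<1/2$, the feature with the largest absolute estimate is then $(1-2\varepsilon)^{-1}$-top. This allows us to handle all entities.

**Corollary 9.** *Under the uniform distribution, the following can be found in randomized polynomial time for every entity:*

1. *for a $k$-POS-DNF formula with $k\ge2$, a $(2^k-1)$-shortlist of size at most $k$;*
2. *for a POS-DNF formula with $m\ge2$ terms, an $n^{O(\log m)}$-shortlist of size at most $1+\log_2m$.*

### 4.1 Proof of Theorem 8

We use the estimator of Karp, Luby and Madras (1989). Its error is proportional to the scores of the individual terms, so the point is to bound these by $\mathsf{top}$, which always refers to $\varphi$.

**The scores of a single term.** By monotonicity, each function $\Delta_x$ has constant sign. Since $G(0)=0$, Lemma 3 gives $G(u)\le\sum_x|\mathsf{SHAP}(x)|\le n\cdot\mathsf{top}$ for all $u$.

View a term $T$ as a classifier, with associated quantities $G_T$ and $\Gamma_T$. As $\mathbf e$ is rejected, $G_T\le G$, and
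$$G_T(u)=Cu^b\prod_{y\in T:\ \mathbf e(y)=1}(1-ud_y)$$
for some $C>0$ and integer $b\ge1$. Let $u_0=1/(2n)$. For $u\le u_0$ we have $G_T(u)/u\le Cu_0^{b-1}\le2G_T(u_0)/u_0$. For $u\ge u_0$ we have $G_T(u)/u\le G_T(u)/u_0$. Therefore $\Gamma_T\le4n^2\,\mathsf{top}$.

By (1), each $x\in T$ with $\mathbf e(x)=0$ has $\mathsf{SHAP}(T,\mathbf e,x)=-\Gamma_T$. The other scores of $T$ are nonnegative, and by efficiency the total is negative. Hence, for every $x$,
$$|\mathsf{SHAP}(T,\mathbf e,x)|\le n\Gamma_T\le4n^3\,\mathsf{top}.\tag{6}$$

**The estimator.** Let $\nu$ be the distribution of $\mathbf e^Z$ when $u$ is uniform in $[0,1]$ and $Z$ is drawn from $\Pr_u$. The $\nu$-probability of a partial assignment is the integral of an explicit polynomial. So it can be computed in polynomial time, and $\nu$ conditioned on a partial assignment can be sampled feature by feature.

Fix $x$, and call it *pivotal* at an entity if flipping it changes the value of $\varphi$. By (1), $|\mathsf{SHAP}(x)|=d_x\,\nu(x\text{ is pivotal})$. The score is nonnegative if $\mathbf e(x)=1$, and nonpositive otherwise.

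For each term $T\ni x$, let $E_T$ be the event that $T\setminus\{x\}$ is satisfied. Then $d_x\,\nu(E_T)=|\mathsf{SHAP}(T,\mathbf e,x)|$, and $x$ can be pivotal only if some $E_T$ holds. Let $W=d_x\sum_{T\ni x}\nu(E_T)$.

Draw $T$ with probability proportional to $\nu(E_T)$, and draw an entity from $\nu$ conditioned on $E_T$. Output $W$ if $x$ is pivotal and $T$ is the first term whose event holds, and output 0 otherwise. The mean is $|\mathsf{SHAP}(x)|$. If $\varphi$ has $m$ terms, then $W\le4mn^3\,\mathsf{top}$ by (6). By Hoeffding's inequality, averaging $O(m^2n^6\varepsilon^{-2}\log 2n)$ outputs per feature suffices. ∎

### 4.2 Proof of Corollary 9

The first item follows from Corollary 7 and Theorem 8. For the second, we may assume that $\varphi(\mathbf e)=1$. Let $T=\{x_1,\dots,x_k\}$ be a shortest term, satisfied or not.

If $k>1+\log_2m$, then $\mathbb E[\varphi]<1/2$, and $\mathsf{top}>1/(2n)$ by efficiency. Estimating all scores within $1/(8n)$ by sampling from $\nu$ yields a 2-top feature.

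Otherwise we return $T$. Let $\pi_x(z)$ be the probability that $x$ is pivotal at $\mathbf e^Z$, so that $|\mathsf{SHAP}(x)|=\int_0^{1/2}\pi_x(z)\,dz$. Setting $x_1,\dots,x_k$ to 1 in turn makes a rejected entity accepted, and each $x_j$ equals 1 with probability at least $z$. The argument for (5) thus gives $G(z)\le\sum_iz^{1-i}\pi_{x_i}(z)$.

Let $z_0=1/(4n)$. The function $G(z)/z$ is a sum of terms $z^a(1-z)^b$ with $a\ge0$ and $0\le b\le n$. For $z\le z_0$, its value at $z+z_0$ is therefore at least half its value at $z$. By (4),
$$\mathsf{top}\le\Gamma\le3\int_{z_0}^{1/2}G(z)\frac{dz}z\le3(4n)^k\sum_{i=1}^k|\mathsf{SHAP}(x_i)|.\qquad∎$$

## 5. Limits on the Size of a Shortlist

From now on the distribution is uniform, and all lower bounds concern the entity $\mathbf 1$. We show first that the probability $\ell/k$ in Corollary 7 is optimal, even if a nearly exponential loss is allowed.

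**Theorem 10.** *Let $1\le\ell<k$ and $\delta\in(0,1)$. There is $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm outputs a $2^{n^{1-\delta}}$-shortlist of size at most $\ell$ with probability at least $\ell/k+n^{-c}$, for all $k$-POS-DNF formulas with $n$ large enough.*

This also strengthens the result of Arenas et al. (2023) on comparing scores, which needs terms of size three and has no gap.

**Corollary 11.** *Unless NP = RP, no BPP algorithm decides which of two features of a 2-POS-DNF formula has the larger score, even under the promise that one score exceeds the other by a factor $2^{n^{1-\delta}}$.*

*Proof.* Apply such an algorithm to the variables of one term and return the winner. By Corollary 7, the winner is $3\cdot2^{n^{1-\delta}}$-top with probability at least $3/4$; if the promise fails, both variables are. This contradicts Theorem 10 with $k=2$, $\ell=1$ and $\delta/2$. ∎

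A *cover* of a hypergraph is a set of vertices that meets every edge. All our hypergraphs have at least one edge. We derive Theorem 10 from the following statement.

**Proposition 12.** *Let $k\ge2$. Suppose that a randomized polynomial-time algorithm, given a $k$-uniform hypergraph with a unique minimum cover and a large enough number $h$ of vertices, outputs a vertex of that cover with probability at least $1/k+h^{-1/5}$. Then NP = RP.*

### 5.1 Reducing from minimum covers to shortlists

We copy vertices, as in Sinclair (1993) and Arenas et al. (2023). For a $k$-uniform hypergraph $H$ with $h$ vertices and an integer $R\ge h$, let $\varphi_H$ be the $k$-POS-DNF formula obtained by expanding
$$\bigvee_{E\text{ edge of }H}\ \bigwedge_{v\in E}\ (x_{v,1}\vee\dots\vee x_{v,R}).$$

**Lemma 13.** *If $H$ has a unique minimum cover $K$, and $v\in K$, $v'\notin K$, then $\mathsf{SHAP}(x_{v,i})\ge2^{R-h-1}\,\mathsf{SHAP}(x_{v',j})$.*

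*Proof.* Let $K(Z)$ be the set of vertices all of whose copies lie in $Z$. Then $Z\in\mathcal F$ if and only if $K(Z)$ is a cover. As $K\setminus\{v\}$ is not a cover,
$$B_{x_{v,i}}(z)\ge\Pr[K(Z)=K]\ge z^{R|K|}(1-h2^{-R})\ge z^{R|K|}/2.$$
The event defining $B_{x_{v',j}}$ requires $K(Z)$ to be a cover containing $v'$, and such a cover has more than $|K|$ vertices. Hence $B_{x_{v',j}}(z)\le2^hz^{R(|K|+1)}\le2^{h-R}z^{R|K|}$. We conclude by (3). ∎

Take $C=\lceil2/\delta\rceil$, $R=h^C$ and $c=1/(6C+6)$. Then $n=h^{C+1}$, and $n^{1-\delta}\le h^{C-1}<R-h-1$ for large $h$. So only copies of vertices of $K$ can be $2^{n^{1-\delta}}$-top.

Given an algorithm as in Theorem 10, we run it on $\varphi_H$ and return the vertex of a random member of its list. This vertex is in $K$ with probability at least $1/k+h^{-1/6}/\ell$, which exceeds $1/k+h^{-1/5}$ for large $h$. Thus Proposition 12 implies Theorem 10.

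### 5.2 Proof of Proposition 12

We encode a computation in the relative positions of cyclic gadgets, whose minimum covers occupy about a $1/k$ fraction of their vertices. We then rotate all gadgets by an amount that depends on the witness. The proof has four parts.

**Dials and links.** Let $L\ge3$ and $N=kL-1$. Indices are taken modulo $N$. A *dial* $Y$ has vertices $Y_a$ for $a\in\mathbb Z_N$, and edges $\{Y_a\}\cup F_a(Y)$ for $a\in\mathbb Z_N$, where
$$F_a(Y)=\{Y_{a+L},Y_{a+2L},\dots,Y_{a+(k-1)L}\}.$$
A set of vertices puts $Y$ in *position* $y$ if its intersection with $Y$ is $\{Y_y,\dots,Y_{y+L-1}\}$. A *link of offset $o$* from $Y$ to another dial $Y'$ consists of the edges $\{Y'_{a+o+1}\}\cup F_a(Y)$ for $a\in\mathbb Z_N$.

**Lemma 14.**

1. *Every cover of a dial has at least $L$ vertices, and those with exactly $L$ are its $N$ positions.*
2. *If $Y,Y'$ have positions $y,y'$, then a link of offset $o$ is covered if and only if $y'-y\in\{o,o+1\}$.*
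3. *If $y'=y+b$ with $b\in\{0,1\}$, then the edge $\{Y'_a\}\cup F_a(Y)$ is uncovered if and only if $y=a$ and $b=1$.*

*Proof.* Since $kL\equiv1$, we can list the vertices cyclically as $Y_0,Y_L,Y_{2L},\dots$. The edges are then the windows of $k$ consecutive vertices, so a cover is a set whose cyclic gaps are at most $k$. The gaps add up to $kL-1$. Hence there are at least $L$ of them, and if there are exactly $L$, one is $k-1$ and the others are $k$. Moving $k$ places in the list adds 1 to the index, which proves the first item.

Next, $Y_{a+jL}$ is chosen in position $y$ if and only if $a-y\in\{-jL,\dots,-jL+L-1\}$. For $j=1,\dots,k-1$, these sets make up $\{L-1,\dots,N-1\}$. So $F_a(Y)$ contains no chosen vertex exactly when $a-y\in\{0,\dots,L-2\}$.

A link is thus covered if and only if $\{y+o+1,\dots,y+o+L-1\}\subseteq\{y',\dots,y'+L-1\}$, which gives the second item. For the third, if $a-y\in\{0,\dots,L-2\}$, then $a-y-b$ lies outside $\{0,\dots,L-1\}$ exactly when $a=y$ and $b=1$. ∎

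We build hypergraphs from disjoint dials and additional edges. A *setting* is a cover that puts every dial in some position. If a setting exists, then by the first item the minimum covers are exactly the settings.

**Simulating a circuit.** A *ring* at a dial $Y=Y^0$ consists of new dials $Y^1,\dots,Y^{N-1}$, with links of offset 0 from $Y^j$ to $Y^{j+1}$ for all $j\in\mathbb Z_N$. In a setting, the $N$ increments along the ring lie in $\{0,1\}$ and add up to 0 modulo $N$. So they all equal one bit $b$, and $Y^j$ has position $y+jb$. Both values of $b$ are possible.

Consider a circuit of NAND gates. We create a reference dial $Y$, with position $y$, and one ring at $Y$ for each input and each gate. We call the bits of these rings *wires*. For a wire $b$, let $\langle jb\rangle$ be the $j$-th dial of its ring. We can impose three kinds of constraints.

- *Constants.* A link from $Y$ to $\langle b\rangle$ forces $b=1$ if its offset is 1, and forces $b=0$ if its offset is $-1$.
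- *Gates.* For a gate $g$ with inputs $b_1,b_2$, add a ring at $\langle b_1\rangle$. If its bit is $b'$, its $j$-th dial has position $y+b_1+jb'$. A link of offset 0 from $\langle2b_2\rangle$ to its dial $j=2$ says that $b_1+2b'-2b_2\in\{0,1\}$, that is, $b'=b_2$. A link of offset 2 from $\langle-2g\rangle$ to its dial $j=1$ then says that $b_1+b_2+2g\in\{2,3\}$, that is, $g=\neg(b_1\wedge b_2)$. These equivalences hold modulo $N$ because $N\ge5$.
- *Vetoes.* By the third item of Lemma 14, a single edge expresses "if $b=1$, then $y\ne a$".

A setting is determined by $y$ and the input wires. Every dial has position $y$ plus a function of one wire, or of the two inputs of one gate.

**Hiding the reference position.** Let $\chi$ be a sufficiently large formula with $m$ variables. Let $D=2^d$ be the least power of two that is at least its size, and let $L=\lceil(D+1)/k\rceil$. Then
$$D\le N<D+k,\qquad (L+1)/D\le1/k+2/D.$$
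We identify $\mathbb F_2^d$ with $\{0,\dots,D-1\}\subseteq\mathbb Z_N$. For matrices $A_1,A_2\in\mathbb F_2^{d\times m}$, we build a circuit whose inputs are a vector $w\in\mathbb F_2^m$ and the entries of the matrices. It has four parts, which share no gates:

- a part that evaluates $\chi(w)$;
- for $i=1,2$, a part that reads only $w$ and $A_i$, and computes $[A_iw=t]$ for all $t\in\mathbb F_2^d$;
- a final part with two gates for each pair $(t_1,t_2)$, namely the NAND of $[A_1w=t_1]$ and $[A_2w=t_2]$, and its negation $b_{t_1,t_2}$.

We simulate this circuit, force the matrix inputs to their values, and force $\chi(w)=1$. We also add the vetoes "if $b_{t_1,t_2}=1$, then $y\ne a$" for all $a\in\mathbb Z_N$ other than $t_1\oplus t_2$. Call the resulting hypergraph $H(A_1,A_2)$. Its vertex set does not depend on the matrices. There are $O(D^2)$ rings, so it has $h=O(D^4)$ vertices.

Suppose that $\chi$ has a unique satisfying assignment $w$. Then there is exactly one setting, and in it $y=A_1w\oplus A_2w$. Hence there is a unique minimum cover $K(A_1,A_2)$. We use two matrices so that each one masks the gadgets that compute with the other.

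**Lemma 15.** *For every vertex $v$ there is $i\in\{1,2\}$ with the following property. For every value of $A_{3-i}$ there is a set $S\subseteq\mathbb F_2^d$ with $|S|\le L+1$ such that, for all $A_i$, we have $v\in K(A_1,A_2)$ if and only if $A_iw\in S$.*

*Proof.* The dial of $v$ has position $y+f$, where $f$ is a function of one wire or of the inputs of one gate. Exactly $L$ positions put $v$ in the cover.

Suppose that $f$ does not depend on $A_i$ for some $i$, and fix the other matrix. Then $f$ is constant and $y$ is an injective function of $A_iw$. So at most $L$ values of $A_iw$ put $v$ in the cover.

Otherwise the dial belongs to the final part, and $f$ is a function of $[A_1w=t_1]$ and $[A_2w=t_2]$ for one pair $(t_1,t_2)$. Take $i=2$ and fix $A_1$. Then $f$ is constant over all values $A_2w\ne t_2$, and the value $t_2$ adds at most one element to $S$. ∎

**Putting it all together.** Let $\mathcal A$ be an algorithm as in Proposition 12. We use it to find $w$, which we may assume is nonzero. Run $\mathcal A$ on $H(A_1,A_2)$ for uniformly random matrices. For large $D$ we have $h^{-1/5}\ge3/D$, so it succeeds with probability at least $(L+1)/D+1/D$. Hence some vertex $v$ satisfies
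$$\Pr[\mathcal A\text{ outputs }v\text{ and }v\in K(A_1,A_2)]-\frac{L+1}D\Pr[\mathcal A\text{ outputs }v]\ \ge\ \eta:=\frac1{Dh}.$$

Take $i$ from Lemma 15. Let $\omega$ consist of $A_{3-i}$ and the coins of $\mathcal A$, and let $S_\omega$ be the set given by the lemma. Define $f_\omega(A)=1$ if $\mathcal A$ outputs $v$ when $A_i=A$, and $f_\omega(A)=0$ otherwise. Then
$$\mathbb E_\omega\,\mathbb E_A\Big[f_\omega(A)\big([Aw\in S_\omega]-|S_\omega|/D\big)\Big]\ge\eta.$$

The function $t\mapsto[t\in S_\omega]-|S_\omega|/D$ is a combination of the characters $(-1)^{\gamma\cdot t}$ with $\gamma\ne0$, and its coefficients have absolute value at most 1. Also, $\gamma\cdot Aw$ is the entrywise inner product of $A$ with the matrix $\gamma w^{\mathsf T}$. So some $\gamma\ne0$ satisfies $\mathbb E_\omega|\hat f_\omega(\gamma w^{\mathsf T})|\ge\eta/D$. With $\theta=\eta/(2D)$, it follows that $|\hat f_\omega(\gamma w^{\mathsf T})|\ge\theta$ with probability at least $\theta$ over $\omega$.

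For every $v$ and $i$, we draw $\lceil1/\theta\rceil$ values of $\omega$ and apply the Goldreich–Levin algorithm to $f_\omega$, which we evaluate by running $\mathcal A$. With probability at least $1/4$, one of the lists contains $\gamma w^{\mathsf T}$, and $w$ is a row of this matrix. We test all rows of all listed matrices against $\chi$. This takes polynomial time, so NP = RP by the Valiant–Vazirani theorem. ∎

## 6. Limits on the Approximation Factor

One might hope to improve the factor $2^k-1$ by returning more candidates. We show that this is impossible even with almost linearly many.

**Theorem 16.** *Let $k\ge2$ and $\varepsilon,\delta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm outputs, with probability at least $1/2$, a $(2^k-1-\varepsilon)$-shortlist of size at most $n^{1-\delta}$ for all $(k+1)$-POS-DNF formulas whose shortest term has $k$ variables and for which $n$ is large enough.*

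The proof has three parts. For a POS-DNF formula $\psi$, let the *impact* of $x$ be the probability that setting $x$ to 1 satisfies $\psi$, starting from a uniformly random entity that falsifies $\psi$.

**A formula with two regimes.**

**Lemma 17.** *Fix $k\ge2$ and $\eta\in(0,1)$. From a formula $\chi$ one can compute in polynomial time a $(k+1)$-POS-DNF formula $\psi$, whose shortest term has $k$ variables, such that:*

1. *if $\chi$ is satisfiable, some variable has impact at least $1-\eta$;*
2. *otherwise, every variable has impact at most $1/(2^k-1)+\eta$.*

*Proof.* Compute a graph with $h$ vertices and at least one edge, and an integer $1\le\kappa\le h$, such that $\chi$ is satisfiable if and only if the graph has an independent set of size $\kappa$. Set
$$\rho=1-2^{-k},\qquad R=4h+2\lceil\log_2(1/\eta)\rceil,\qquad t=R\kappa-R/2.$$
Let $c$ be the least integer with $\rho^c\le2^{-Rh}$. For each vertex $v$, let $m_v$ be the least integer with
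$$\lambda_v:=(\rho^{-m_v}-1)(2\rho)^{-c\deg v}\ge2^R.$$
Minimality and $1/\rho\le4/3$ give $\lambda_v\le2^{R+1}$. All these integers are polynomially bounded.

A *block* is a conjunction of $k$ fresh variables. We create $m_v$ blocks for each vertex $v$, and $c$ blocks for each edge. In each block of an edge $uv$, we assign one variable to $u$ and another one to $v$. We also create $t$ fresh *toll* variables. The terms of $\psi$ are:

- every edge block;
- every conjunction $Q\wedge y$, where $Q$ is a block of a vertex $v$, and $y$ is a toll variable or a variable assigned to $v$.

Call $v$ *active* if one of its blocks is satisfied. Let $W(I)$ be the probability that $\psi$ is false and the set of active vertices is $I$. Given $I\neq\emptyset$, the formula is false exactly when all toll variables and all variables assigned to $I$ are 0, and no edge block is satisfied.

An edge block with $j=0,1,2$ endpoints in $I$ meets these requirements with probability $\rho$, $1/2$ or $1/4$, respectively. This equals $\rho\,(2\rho)^{-j}\rho^{[j=2]}$. Each vertex $v$ is inactive with probability $\rho^{m_v}$. Hence, if $I\ne\emptyset$ spans $e(I)$ edges,
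$$\frac{W(I)}{W(\emptyset)}=2^{-t}\rho^{\,c\,e(I)}\prod_{v\in I}\lambda_v.$$

For an independent set of size $\kappa$, this ratio is at least $2^{R/2}$. So if $\chi$ is satisfiable, a random falsifying entity has an active vertex with probability at least $1-\eta$. In that event, setting any toll variable to 1 satisfies $\psi$.

If $\chi$ is unsatisfiable, every nonempty $I$ has fewer than $\kappa$ vertices or spans an edge. In both cases the ratio is at most $2^{h-R/2}$. So a random falsifying entity has an active vertex with probability at most $2^{2h-R/2}\le\eta$. Conditioned on having none, each block is uniform over its $2^k-1$ falsifying assignments. As every term contains a block, setting $x$ to 1 can then satisfy $\psi$ only if $x$ is the only 0 of a block. This has probability at most $1/(2^k-1)$. ∎

**From impacts to SHAP-scores.** Let $\chi_1,\dots,\chi_q$ be formulas of size at most $s$. Apply Lemma 17 to obtain $\psi_1,\dots,\psi_q$ over disjoint sets of at most $P$ variables each, where $P$ is polynomial in $s$. Let $\varphi=\psi_1\vee\dots\vee\psi_q$. We claim that every variable $x$ of $\psi_i$ satisfies
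$$\Big|\frac{\mathsf{SHAP}(\varphi,\mathbf 1,x)}{\Gamma}-(\text{impact of }x\text{ in }\psi_i)\Big|\le\frac{2^kP}q.\tag{7}$$

Let $b_x(z)=B_x(z)/G(z)$. By (3), $\mathsf{SHAP}(x)/\Gamma$ is the mean of $b_x(z)$ when $z$ has density proportional to $G(z)/z$. By independence, $b_x(z)$ is the probability that setting $x$ to 1 satisfies $\psi_i$, given that $\psi_i$ is false. In particular, $b_x(1/2)$ is the impact.

Passing from $1/2$ to $z$ reweights the falsifying assignments of $\psi_i$ by factors between $(z/(1-z))^P$ and 1. Therefore
$$|b_x(z)-b_x(1/2)|\le1-\Big(\frac z{1-z}\Big)^P\le2P(1-2z).$$

The entity $\mathbf 1$ has $q$ disjoint sufficient reasons of size $k$ for $\varphi$. Adding up (5) over them and using (3), we get $qG(z)\le2^{k-1}zG'(z)$. Thus $G(z)/z^a$ is nondecreasing for $a=q2^{1-k}$. By Fact 4, the mean of $1-2z$ is at most $1/a$, and (7) follows.

**Putting it all together.** Fix $\eta$ so small that
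$$(2^k-1-\varepsilon)\Big(\frac1{2^k-1}+2\eta\Big)<1-2\eta.$$
Choose a polynomial $q=q(s)$ with $2^kP/q\le\eta$ and $q^\delta\ge2sP$.

If some $\chi_i$ is satisfiable, then $\mathsf{top}\ge(1-2\eta)\Gamma$ by (7). The variables that come from unsatisfiable formulas have scores at most $(1/(2^k-1)+2\eta)\Gamma$. So every $(2^k-1-\varepsilon)$-shortlist contains a variable that comes from a satisfiable formula.

A list of size at most $n^{1-\delta}\le(qP)^{1-\delta}\le q/(2s)$ involves at most $q/(2s)$ formulas. Selecting these, and selecting none if the list is too long, gives an algorithm as in Lemma 5. ∎

## 7. On Dropping Monotonicity

Without monotonicity, the contributions to a score may cancel. The damage is limited for sufficient reasons of size two, and becomes exponential at size three.

**Theorem 18.**

1. *For every classifier and entity, a sufficient reason of size one is a 1-shortlist, and one of size two is a $2(n+1)$-shortlist.*
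2. *Let $\delta\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm outputs, with probability at least $1/2$, a $2^{n/20}$-shortlist of size at most $n^{1-\delta}$ for all 3-DNF formulas that accept $\mathbf 1$ and for which $n$ is large enough.*

**Short sufficient reasons.** Recall from (4) that $\mathsf{top}\le\Gamma$. If $\{x\}$ is sufficient, then $B_x=G$ and $B'_x=0$, so $|\mathsf{SHAP}(x)|=\Gamma$. If $\{x,y\}$ is sufficient, then every $Z\in\mathcal F$ contains $x$ or $y$. By (2), and by Fact 4 with $a=|Z|$,
$$\sigma\big(\mathsf{SHAP}(x)+\mathsf{SHAP}(y)\big)\ge\sum_{Z\in\mathcal F}\int_0^{1/2}z^{|Z|-1}(1-z)^{n-|Z|}(1-2z)\,dz\ge\frac\Gamma{n+1}.$$
This proves the first item.

**A symmetry that only a witness can break.** Given a formula $\chi$ of size at most $s$, take a NAND circuit for it with $m\le s$ inputs. We define constraints over $\mathbb Z_3$, with a reference variable $r$ and one variable for each input and each gate:

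- $y-r\in\{0,1\}$ for each variable $y$ other than $r$;
- for a gate $g$ with inputs $y_1,y_2$, none of the triples $(r,y_1,g)$, $(r,y_2,g)$ and $(y_1,y_2,g)$ is constant;
- $(r,g_{\rm out})\ne(0,1)$, where $g_{\rm out}$ is the output gate.

The first two kinds say that the bits $y-r$ form a correct computation. They have $3\cdot2^m$ solutions, one for each input and each value of $r$, and every variable is uniformly distributed over these solutions.

The last constraint removes one solution with $r=0$ for each satisfying assignment of $\chi$. If there is none, all variables remain uniform. If there are $j\ge1$, the fraction of solutions with $r=0$ is
$$\frac{2^m-j}{3\cdot2^m-j}\le\frac13-2^{-s-3}.$$

We encode each variable $y$, including $r$, by features $x_{y,0},x_{y,1},x_{y,2}$, where $x_{y,i}=0$ means that $y=i$. Let $\psi$ have the terms $x_{y,0}\wedge x_{y,1}\wedge x_{y,2}$, the terms $\neg x_{y,i}\wedge\neg x_{y,i'}$ for $i\ne i'$, and a term of at most three negative literals for each forbidden tuple. Then $\psi$ is a 3-DNF formula that accepts $\mathbf 1$ and rejects exactly the encodings of solutions.

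**Putting it all together.** Given $\chi_1,\dots,\chi_q$, let $\varphi$ be the disjunction of the corresponding formulas over disjoint features. Every $Z\in\mathcal F$ has size $n/3$. Let $\pi_x$ be the fraction of these sets that contain $x$, and let
$$J=\int_0^{1/2}z^{n/3-1}(1-z)^{2n/3-1}\,dz.$$
The derivative of $z^{n/3}(1-z)^{2n/3}$ is $n\,z^{n/3-1}(1-z)^{2n/3-1}(1/3-z)$. Hence (2) gives
$$\mathsf{SHAP}(x)=|\mathcal F|\Big(\frac{2^{-n}}n+\big(\pi_x-\tfrac13\big)J\Big).$$
As $z(1-z)^2\ge9/64$ on $[1/4,1/3]$, we have $J\ge2^{-n}(9/8)^{n/3}/12$.

All features that come from unsatisfiable formulas have score exactly $|\mathcal F|2^{-n}/n$. If some formula is satisfiable, the absolute score of its feature $x_{r,0}$ is larger by a factor of at least
$$2^{-s-3}\,n\,(9/8)^{n/3}/12-1.$$
Since $(9/8)^{1/3}>2^{1/20}$, this exceeds $2^{n/20}$ when $n\ge q\ge s^2$ and $s$ is large. So every $2^{n/20}$-shortlist points to a satisfiable formula. As in Section 6, a large enough polynomial $q$ ensures that $n^{1-\delta}\le q/(2s)$, and Lemma 5 applies. ∎

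## 8. Final Remarks

For monotone classifiers, a sufficient reason of size $k\ge2$ locates a feature with a high SHAP-score as well as any efficient algorithm can in the worst case. Negating the classifier, or inverting the polarity of all features, preserves absolute scores under the uniform distribution. Our results therefore transfer to monotone CNF formulas, with the roles of acceptance and rejection exchanged.

Two quantitative questions remain open. First, Theorem 16 determines the best factor in terms of the size of a sufficient reason, but its formulas also have terms with one more variable. In terms of the width $k\ge3$ alone, we only know that the best factor lies between $2^{k-1}-1$ and $2^k-1$. Second, we do not know whether the factor $n^{O(\log m)}$ in Corollary 9 can be made polynomial while keeping a list of logarithmic size.

## Appendix A. Proofs of Intermediate Results

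### A.1 Proof of Lemma 3

The function $G$ is multilinear in the probabilities $ud_x$, so the chain rule gives $G'=\sum_x\Delta_x$. This is the Margulis–Russo formula.

The coefficient of $S$ in Definition 1 equals $\int_0^1(1-u)^{|S|}u^{n-1-|S|}\,du$. Thus $\mathsf{SHAP}(x)$ is the integral over $u$ of $\mathbb E[\phi(S\cup\{x\})-\phi(S)]$, where $S$ omits each $y\ne x$ independently with probability $u$.

After the omitted features are redrawn, each $y\ne x$ differs from $\mathbf e(y)$ independently with probability $ud_y$. Redrawing $x$ as well flips it with probability $d_x$. The expectation is therefore
$$d_x\,\mathbb E_u\big[M(\mathbf e^{Z\setminus\{x\}})-M(\mathbf e^{Z\cup\{x\}})\big]=\sigma\,\Delta_x(u).$$

Finally, the event that $Z\cup\{x\}\in\mathcal F$ and $Z\setminus\{x\}\notin\mathcal F$ is independent of whether $x\in Z$, so it has probability $B_x(u)/(ud_x)$. In the same way, the event that $Z\setminus\{x\}\in\mathcal F$ and $Z\cup\{x\}\notin\mathcal F$ has probability $B'_x(u)/(1-ud_x)$. The difference of these two probabilities is $\Delta_x(u)/d_x$. ∎

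### A.2 Proof of Lemma 5

Taking the union of $s$ independent runs selects at most $q(s)/2$ formulas. If some given formula is satisfiable, this union misses all the satisfiable ones with probability at most $2^{-s}$.

To decide a formula of size $s$, we maintain a list of at most $q(s)/2$ of its restrictions, starting with the formula itself. In each round we substitute both values of the next variable in every member, pad the list to length $q(s)$ with copies, and select again. We reject if the list becomes empty.

After at most $s$ rounds all variables are assigned, and we accept if some member evaluates to true. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability at least $1-s2^{-s}$. ∎
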